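# Total Leakage in Zero-Error Source Coding: An Iterated-Logarithm Law for Approximate Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits in total, rather than per symbol, a zero-error source code must leak to an adversary who makes one approximate guess. The model is that of Liu *et al.*: a confusion graph describes the receiver, an approximation graph describes the adversary, and the leakage is maximized over i.i.d. sources. For $n$ symbols and sequence length $t$, we show that the optimal leakage exceeds its linear term by at most $\lfloor (n-1)/2\rfloor\log\log t+O(1)$. For every $n$, some pair of graphs attains this bound. When the closed neighborhood packing polytope of the approximation graph is integral, as it is for trees and interval graphs, the optimal leakage has exactly four possible orders: $t$, $\log\log t$, constant, and zero. A distance in an auxiliary graph decides which one occurs. In particular, against an adversary who guesses a clique of the confusion graph at each position, the order is $\log\log t$ precisely for the perfect graphs that are not complete multipartite.

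## I. Introduction

We study how the total leakage of an optimal zero-error source code grows with the sequence length.

Suppose that each of $t$ time slots holds either a data bit or a blank. The receiver must tell $0$ from $1$, but need not tell either from a blank, so the sender may fill the blanks with dummy bits. An eavesdropper tries to guess which slots were blank. If the sender knows the bias of the data, dummy bits with the same bias leak nothing. Otherwise, $m$ data bits determine the bias only to within about $1/\sqrt m$. An eavesdropper who knows the true bias sees this error in the output and learns the order of magnitude of $m$. There are about $\log t$ such orders, which suggests a leakage of $\log\log t$ bits. We prove that this is the optimum, up to an additive constant.

The example belongs to the model of Liu, Ong, Johnson, Kliewer, Sadeghi and Yeoh [1], which combines Körner's confusion graph $\Gamma$ [2] with guessing-based leakage [3]–[6]. For exact guessing, they showed that the optimal leakage is $t\log\chi_f(\Gamma)$ at every length, where $\chi_f$ is the fractional chromatic number, and that a scalar mapping attains it. For approximate guessing they introduced a second graph $\Theta$ and bounded the leakage rate.

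Issa and Wagner [7] and Weinberger and Merhav [8] determined the optimal exponent of the adversary's success probability under distortion constraints. The encoders in [7] are universal, so the first-order behavior is essentially covered by that work. Exponents, however, cannot distinguish a code that leaks nothing from one whose leakage is unbounded but sublinear. To our knowledge, this distinction has not been studied in the model of [1].

We use three earlier ideas. Quantizing an estimate to its statistical accuracy comes from universal coding [9]. The observation that $m$ coin flips cannot be stretched into many more convincing ones appears in the work of Axelrod *et al.* [10] on sample amplification. Factoring a distribution over two antiblocking polytopes is due to Csiszár *et al.* [11], who used it to characterize perfect graphs; see [12], [13] for the related imperfection ratio.

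*Contributions and organization:* Section II states the model. Our results are the following.

1) In Section III, we show that the optimal leakage exceeds its linear term by at most $\lfloor(n-1)/2\rfloor\log\log t+O(1)$, and that this coefficient is the best possible for every $n$. For an adversary who guesses a function of each symbol, we find the leakage to within $O(1)$ whenever the rate is zero.

2) In Section IV, we classify the growth of the leakage into four orders when the packing polytope of $\Theta$ is integral. The upper bounds, and the criteria for linear and for zero leakage, hold for all $\Theta$. The $\log\log t$ lower bound in the classification can fail without integrality.

*Notation:* The alphabet is $\mathcal X$, and $n=|\mathcal X|$. We write $\log$ for base two and $\ln$ for base $e$. For $w\in\mathbb R_+^{\mathcal X}$, put $w(S)=\sum_{x\in S}w(x)$ and $w^t(x^t)=\prod_jw(x_j)$. The indicator vector of $S$ is $1_S$. The letter $C$ denotes positive constants that depend only on $n$ and may change between occurrences. We write $f\asymp g$ if $f/g$ lies between two positive constants for large $t$.

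## II. System Model and Problem Formulation

**Valid mappings:** Let $\Gamma$ and $\Theta$ be simple graphs on $\mathcal X$. A mapping $W(y|x^t)$ is a channel from $\mathcal X^t$ to a finite code alphabet $\mathcal Y$. Let $T_j(y)$ be the set of $j$-th symbols of the sequences with $W(y|x^t)>0$. The mapping is *valid* if every $T_j(y)$ is independent in $\Gamma$. Equivalently, the sequences sharing a codeword are independent in the $t$-th OR power of $\Gamma$.

**Leakage to one approximate guess:** Let $N(z)$ be the closed neighborhood of $z$ in $\Theta$. A guess $z^t$ succeeds if $X^t\in N(z^t)=\prod_jN(z_j)$. Let $\Lambda(W)$ be the ratio of the best success probabilities with and without the codeword, maximized over i.i.d. sources $P_X$. The adversary thus knows $P_X$, while $W$ cannot depend on it. By continuity, restricting $P_X$ to full support gives the same supremum. We study the *optimal total leakage*

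$$\mathcal L^t_\Theta=\inf_{W\text{ valid}}\log\Lambda(W).$$

**Packings:** A *packing* is a point of the polytope

$$\mathcal B=\{w\ge0:\ w(N(z))\le1\text{ for all }z\}.$$

A blind guess succeeds with probability $(\max_zP_X(N(z)))^t$. Substituting $w=P_X/\max_zP_X(N(z))$ gives

$$\Lambda(W)=\max_{w\in\mathcal B}\sum_y\lambda_w(y),\qquad \lambda_w(y)=\max_{z^t}\sum_{x^t\in N(z^t)}w^t(x^t)W(y|x^t).\tag{1}$$

We regard $\lambda_w$ as a measure on $\mathcal Y$. Let $\mathcal B_\Gamma$ be the convex hull of the packings whose support is independent in $\Gamma$, and put

$$\rho=\min\{s\ge1:\ \mathcal B\subseteq s\mathcal B_\Gamma\}.$$

If $\Theta$ has no edges, then $\mathcal B$ is the unit cube and $\rho=\chi_f(\Gamma)$.

## III. Total Leakage: The Second-Order Term

**Theorem 1.** *For all graphs $\Gamma,\Theta$ on $n$ symbols and all $t\ge2$,*

$$t\log\rho\ \le\ \mathcal L^t_\Theta\ \le\ t\log\rho+\Big\lfloor\frac{n-1}2\Big\rfloor\log\log t+C.$$

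*For every $n$, some pair with $\rho=1$ attains the upper bound to within $O(1)$.*

The proof uses two lemmas and a converse. Call $f\ge0$ *coverable* if $f\le\sum_z\nu(z)1_{N(z)}$ for some probability distribution $\nu$.

**Lemma 1.** *If $f_1,\dots,f_t\ge0$ and every $f_j1_{T_j(y)}$ is coverable, then*

$$\lambda_w(y)\ge\sum_{x^t}w^t(x^t)W(y|x^t)\prod_jf_j(x_j).$$

*Proof:* Draw the $z_j$ independently from the covering distributions, and bound the maximum in (1) from below by the average. ∎

The next lemma, proved in Appendix C, lets the encoder work without knowing the source.

**Lemma 2.** *For $t\ge2$, there is a partition of $\mathcal X^t$ into classes $c$, with packings $v_c$ satisfying $v_c^t>0$ on $c$, such that for every $w\in\mathcal B$,*

$$\sum_c\max_{x^t\in c}\frac{w^t(x^t)}{v_c^t(x^t)}\le C(\log t)^{\lfloor(n-1)/2\rfloor}.\tag{2}$$

The converse makes the opening example rigorous. Its proof is in Appendix D.

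**Proposition 1.** *Suppose that $\mathcal X$ contains disjoint groups $\{*\}$ and $\{x_{i,0},x_{i,1}\}$, $1\le i\le k$, and that no neighborhood $N(z)$ meets two groups. Suppose also that each pair is an edge of $\Gamma$ and lies in some neighborhood. Then $\mathcal L^t_\Theta\ge k\log\log t-O(1)$.*

*Proof of Theorem 1:* By fact (P2) of Appendix A, there are $f\ge0$ and $w\in\mathcal B$ with $\langle f,w\rangle=\rho$ and $\langle f,v\rangle\le1$ for all $v\in\mathcal B_\Gamma$. By (P1), $f1_T$ is coverable for every independent set $T$. Applying Lemma 1 with $f_j=f$ and summing over $y$ gives $\Lambda(W)\ge\rho^t$.

For the upper bound, take the partition in Lemma 2. For each class write $v_c=\rho\sum_ip_iv_i$, where $p$ is a distribution and the $v_i$ are finitely many packings with independent supports. Given $x^t\in c$, the encoder sends $c$ and independent indices $i_1,\dots,i_t$, with

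$$\Pr(i_j=i)=\rho p_iv_i(x_j)/v_c(x_j).$$

This mapping is valid. Since $v_i(N(z))\le1$,

$$\lambda_w(c,i^t)\le\rho^t\,p^t(i^t)\max_{x^t\in c}\frac{w^t(x^t)}{v_c^t(x^t)}.$$

Summing over $i^t$ and $c$ and using (2) proves the bound.

Finally, let $\Gamma=\Theta$ consist of $\lfloor(n-1)/2\rfloor$ disjoint edges and one or two isolated vertices. Every extreme point of $\mathcal B$ has independent support, so $\rho=1$. Proposition 1 gives the matching lower bound. ∎

**Remark 1.** An encoder that knows $P_X$ can use a single class and leak at most $t\log\rho$ on that source. The second-order term is therefore a cost of universality. In compression the corresponding cost is $\frac{n-1}2\log t$ [9]. Leakage is cheaper because (2) charges only for estimates that are plausible under the true source.

Now let $\Theta$ be a disjoint union of cliques, so that the adversary wants only the clique of each symbol. The extreme packings are the indicators of sets with at most one symbol per clique. Hence $\rho=1$ exactly when every edge of $\Gamma$ lies inside a clique.

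**Theorem 2.** *Let $\Theta$ be a disjoint union of $h$ cliques. Suppose that every edge of $\Gamma$ lies inside a clique, and that exactly $s$ cliques contain such an edge. Then*

$$\mathcal L^t_\Theta=\min\{s,h-1\}\log\log t+O(1).$$

The proof is in Appendix C. The opening example has $h=2$ and $s=1$.

## IV. Growth of the Total Leakage: Classification

### A. Four Orders of Growth

**Definition 1.** The *co-support graph* $\Delta$ joins two distinct symbols if some extreme point of $\mathcal B$ is positive at both. Let $d$ be the least distance in $\Delta$ between the two ends of an edge of $\Gamma$. Put $d=\infty$ if no edge of $\Gamma$ has its ends connected in $\Delta$.

Call $\Theta$ *integral* if all extreme points of $\mathcal B$ are $0/1$ vectors. This holds for strongly chordal graphs [14, Section 3], which include trees and interval graphs. For integral $\Theta$, two symbols are adjacent in $\Delta$ exactly when no neighborhood contains both.

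**Theorem 3.** *For all $\Gamma$ and $\Theta$, the following hold.*

1. *If $d=1$, then $\mathcal L_\Theta^t\asymp t$.*
2. *If $d\ge2$, then $\mathcal L_\Theta^t=O(\log\log t)$.*
3. *If $d\ge3$, then $\mathcal L_\Theta^t=O(1)$.*
4. *If $d=\infty$, then $\mathcal L_\Theta^t=0$ for all $t$. If $d<\infty$, no valid mapping of any length has zero leakage.*

*If $\Theta$ is integral, then moreover $\mathcal L^t_\Theta\ge\log\log t-O(1)$ when $d=2$, and $\mathcal L^t_\Theta\ge\log(1+1/d)$ when $d<\infty$.*

All four orders occur on five symbols. In the spirit of the reservoir example in [1], let the symbols be water levels $1,\dots,5$, and accept a guess that is off by at most one level. Then $\Theta$ is a path, and $\Delta$ consists of the path $4,1,5,2$ and the isolated vertex $3$.

| Only edge of $\Gamma$ | $d$ | Order of $\mathcal L^t_\Theta$ |
|---|---|---|
| $\{1,4\}$ | $1$ | $t$ |
| $\{1,2\}$ | $2$ | $\log\log t$ |
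| $\{2,4\}$ | $3$ | $1$ |
| $\{2,3\}$ | $\infty$ | $0$ |

Part 3 needs an encoder that hides the accuracy of its own estimate. We construct one in Appendix E, under a weaker hypothesis than $d\ge3$.

**Proposition 2.** *Suppose that no edge of $\Gamma$ joins $\operatorname{supp}b$ to $\operatorname{supp}b'$ whenever $b,b'$ are extreme packings, possibly equal, whose supports intersect and which satisfy $b(N(z))=b'(N(z))=1$ for some $z$. Then $\mathcal L^t_\Theta=O(1)$.*

*Proof of Theorem 3:* We have $\rho=1$ exactly when every extreme packing has independent support, that is, when $d\ge2$. Parts 1 and 2 follow from Theorem 1. Symbols in two intersecting supports are at distance at most two in $\Delta$, so Proposition 2 gives part 3.

If $d=\infty$, send the component of $\Delta$ containing each symbol. This mapping is valid. Write $w\in\mathcal B$ as a convex combination of extreme packings, and let $p_Q$ be the total weight of the nonzero ones supported in the component $Q$. Then $w(N(z)\cap Q)\le p_Q$ and $\sum_Qp_Q\le1$, so $\Lambda(W)\le1$.

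Conversely, suppose that $\Lambda(W)=1$. Let $b$ be a nonzero extreme packing with support $R$. Let $M$ have as rows the vectors $1_{N(z)\cap R}\in\mathbb R^R$ with $b(N(z))=1$. By extremality, $M$ has full column rank. For $x^t\in R^t$ put $g_y(x^t)=b^t(x^t)W(y|x^t)$. Then

$$M^{\otimes t}g_y\le\lambda_b(y)\mathbf 1 .$$

Summed over $y$, the left side is $\mathbf 1$ and the right side is at most $\mathbf 1$. Equality therefore holds for each $y$, and injectivity gives $g_y=\lambda_b(y)b^t$. Thus $W(\cdot|x^t)$ is constant on $R^t$. In particular, $W_x=W(\cdot|x,\dots,x)$ is constant on each component of $\Delta$. Validity makes $W_x$ and $W_{x'}$ mutually singular for every edge $xx'$ of $\Gamma$, so $d=\infty$.

Now let $\Theta$ be integral. If $d=2$, some edge of $\Gamma$ has ends with a common $\Delta$-neighbor $*$. These ends are not adjacent in $\Delta$, so they lie in one neighborhood. Proposition 1 applies with $k=1$.

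If $d<\infty$, take a path of length $d$ in $\Delta$ between the ends of an edge of $\Gamma$. For some step $xx'$, the total variation distance between $W_x$ and $W_{x'}$ is at least $1/d$. Since $1_{\{x,x'\}}\in\mathcal B$, (1) gives $\Lambda(W)\ge\sum_y\max\{W_x(y),W_{x'}(y)\}\ge1+1/d$. ∎

**Remark 2.** By (1), applying a scalar mapping $W$ independently $t$ times leaks $t\log\Lambda(W)$. For $2\le d<\infty$, every such scheme therefore leaks linearly, while block codes leak $O(\log\log t)$. For exact guessing, by contrast, a scalar mapping is optimal [1].

### B. Leakage for the Case of Guessing a Clique

Any family $\mathcal F$ of sets covering a finite set $V$ can serve as the adversary's guesses. Define $\Theta(\mathcal F)$ on $V\sqcup\mathcal F$ by making $\mathcal F$ a clique and joining each $S\in\mathcal F$ to its elements. Its packings are defined by $w(\mathcal F)+\sum_{x\in S}w(x)\le1$ for $S\in\mathcal F$. The extreme packings are thus the unit vectors of the new symbols and the extreme points of

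$$\mathcal B_0=\{w\in\mathbb R_+^V:\ w(S)\le1\text{ for all }S\in\mathcal F\}.$$

**Corollary 1.** *Let $\mathcal F$ be the family of maximal cliques of a graph $G$. Let $\Theta=\Theta(\mathcal F)$, and let $\Gamma$ be $G$ with the new symbols isolated. Then:*

- *$\mathcal L_\Theta^t=0$ if $G$ is complete multipartite (possibly with one part);*
- *$\mathcal L_\Theta^t\asymp\log\log t$ if $G$ is any other perfect graph;*
- *$\mathcal L_\Theta^t\asymp t$ if $G$ is imperfect.*

*Proof:* Here $\mathcal B_0=\mathrm{QSTAB}(G)$, and $\rho$ is the least $s$ with $\mathrm{QSTAB}(G)\subseteq s\,\mathrm{STAB}(G)$. This is the imperfection ratio of [12]. By (P4), it exceeds one exactly when $G$ is imperfect. If $G$ is perfect, then $\Theta$ is integral and $\Delta$ is the complement $\overline G$ together with isolated vertices. If $\overline G$ is a disjoint union of cliques, then $d=\infty$. Otherwise $\overline G$ has an induced path on three vertices, and $d=2$. ∎

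**Remark 3.** Appendix F gives a nonintegral $\Theta$ with $d=2$ and bounded leakage, so integrality cannot be dropped from Theorem 3. We do not classify the nonintegral pairs with $d=2$, and we do not know whether they allow an unbounded order smaller than $\log\log t$.

## Appendix A: Basic Polyhedral Notions

A set $K\subseteq\mathbb R_+^V$ is *down-closed* if $0\le v\le w\in K$ implies $v\in K$. Both $\mathcal B$ and $\mathcal B_\Gamma$ are down-closed and contain the unit vectors. We use the following standard facts. The first is linear programming duality, the next two are from [15], and the last is from [16].

**(P1)** A vector $f\ge0$ is coverable if and only if $\langle f,w\rangle\le1$ for all $w\in\mathcal B$.

**(P2)** A down-closed polytope $K$ containing the unit vectors equals $\{w\ge0:\langle f,w\rangle\le1\text{ for all }f\in\Phi\}$ for some finite $\Phi\subset\mathbb R_+^V$.

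**(P3)** For any such description, the antiblocker $\{f\ge0:\langle f,w\rangle\le1\text{ for all }w\in K\}$ is the convex hull of the boxes $[0,f]$, $f\in\Phi$.

**(P4)** Let $\mathrm{STAB}(G)$ be the convex hull of the indicators of independent sets. Let $\mathrm{QSTAB}(G)$ consist of the $w\ge0$ with $w(S)\le1$ for every clique $S$. The two coincide if and only if $G$ is perfect.

## Appendix B: Fitting a Packing to a Sequence

Both encoders start from the following form of the factorization in [11]. Given $x^t$, let $m_x$ count the occurrences of $x$, and let $J=\{x:m_x>0\}$. The *fit* $\hat w$ maximizes $v^t(x^t)$ over packings $v$ supported in $J$. It is positive on $J$. Put $\hat a(x)=m_x/(t\hat w(x))$ on $J$ and $\hat a=0$ elsewhere, so that $\langle\hat a,\hat w\rangle=1$.

First-order optimality gives $\langle\hat a,w\rangle\le1$ for all $w\in\mathcal B$. By (P1), $\hat a\le\sum_z\nu(z)1_{N(z)}$ for a distribution $\nu$. Pairing with $\hat w$ shows that equality holds on $J$, and that $\hat w(N(z))=1$ whenever $\nu(z)>0$. By Carathéodory's theorem for cones, we may then write

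$$\hat a=\sum_{z\in A}\nu(z)1_{N(z)\cap J},\qquad \hat w(N(z))=1\quad(z\in A),\tag{3}$$

with linearly independent vectors and positive coefficients. Pairing with $\hat w$ again gives $\sum_{z\in A}\nu(z)=1$. Fix one such representation for each sequence. The fit lies in the face

$$F=\{v\in\mathcal B:\ \operatorname{supp}v\subseteq J,\ v(N(z))=1\text{ for all }z\in A\}.$$

For $x\in J$ and $w\in\mathcal B$, define

$$\ell_x=\lfloor\log_4m_x\rfloor,\qquad q_x=\lfloor2^{\ell_x}\ln\hat w(x)\rfloor,\qquad D(x^t,w)=\ln\frac{\hat w^t(x^t)}{w^t(x^t)}\in[0,\infty].$$

Note that $2^{\ell_x}\le\sqrt{m_x}<2^{\ell_x+1}$.

**Lemma 3.** *(a) If $D(x^t,w)\le r$ with $r\ge1$, then for all $x\in J$,*

$$\Big|\ln\frac{w(x)}{\hat w(x)}\Big|\le\frac{3r}{\sqrt{m_x}},\qquad|q_x-2^{\ell_x}\ln w(x)|\le3r+1.$$

*(b) If $v\in F$ and $|\ln(v(x)/\hat w(x))|\le K/\sqrt{m_x}$ on $J$, then $D(x^t,v)\le nK^2e^K$.*

*Proof:* Let $\psi(s)=e^s-1-s$, so that $\frac13\min\{s^2,|s|\}\le\psi(s)\le s^2e^{|s|}$. With $s_x=\ln(w(x)/\hat w(x))$,

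$$D(x^t,w)=\sum_{x\in J}m_x\psi(s_x)+t\big(1-\langle\hat a,w\rangle\big).$$

The last term is nonnegative, and by (3) it vanishes on $F$. This gives (b). For (a), the number $\tau=\sqrt{m_x}|s_x|$ satisfies $\min\{\tau^2,\tau\}\le3r$, so $\tau\le3r$. ∎

For a class $c$ of sequences and a fixed $w$, we write $D_c=\min_{x^t\in c}D(x^t,w)$.

## Appendix C: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* For a given sequence, let

$$U=\{\delta\in\mathbb R^J:\ \delta(N(z)\cap J)=0\text{ for all }z\in A\}.$$

This space has dimension $|J|-|A|$. The functionals $\varphi_x(\delta)=\sqrt{m_x}\,\delta(x)/\hat w(x)$, $x\in J$, span its dual. As in Auerbach's lemma, choose among them a basis $(\varphi_i)_{i\in I}$ of largest absolute determinant. Cramer's rule gives

$$|\varphi_x(\delta)|\le\sum_{i\in I}|\varphi_i(\delta)|\qquad(x\in J,\ \delta\in U).\tag{4}$$

Partition the sequences by the label

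$$\big(J,\ A,\ I,\ (\lfloor\ln\hat w(x)\rfloor)_{x\in J},\ (\ell_i,q_i)_{i\in I}\big),$$

and let $v_c$ be the fit of one member of the class $c$.

Take any $x^t\in c$, with fit $\hat w$. Then $|\ln(v_c(x)/\hat w(x))|$ is at most $1$ on $J$ and at most $2/\sqrt{m_x}$ on $I$. For $|s|\le1$ we have $|s|/2\le|e^s-1|\le2|s|$. Hence $\delta=v_c-\hat w\in U$ satisfies $|\varphi_i(\delta)|\le4$ on $I$. By (4), $|\ln(v_c(x)/\hat w(x))|\le8n/\sqrt{m_x}$ on all of $J$. Lemma 3(b) now yields

$$w^t(x^t)\le Ce^{-D_c}v_c^t(x^t)\qquad(x^t\in c).\tag{5}$$

Fix $w$, a triple $(J,A,I)$ and an integer $r\ge1$. We count the labels of sequences with $D(x^t,w)\le r$. By Lemma 3(a), each $\lfloor\ln\hat w(x)\rfloor$ takes $O(r)$ values, and so does each $q_i$ once $\ell_i$ is given. We count the vectors $(\ell_i)_{i\in I}$ in two ways.

First, there are at most $C(\log t)^{|I|}$ of them, since $1\le m_i\le t$.

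Second, we use the identity

$$\ln m_x=\ln t+\ln\hat w(x)+\ln\hat a(x).\tag{6}$$

Since $\hat w\le1$, we have $\hat a\ge1/t$ on $J$. By (3), the largest $\nu(z)$ with $x\in N(z)$ lies between $\hat a(x)/n\ge1/(nt)$ and $\hat a(x)$. The integers

$$\big\lfloor\ln\max\{\nu(z),1/(nt)\}\big\rfloor,\qquad z\in A,$$

therefore determine every $\ln\hat a(x)$ to within $O(1)$, and every $\ell_x$ to within $O(r)$. Some $\nu(z)$ is at least $1/n$, so these integers take at most $C(\log t)^{|A|-1}$ joint values.

Thus at most $Cr^{3n}(\log t)^{\min\{|I|,|A|-1\}}$ classes with this triple have $D_c\le r$. Since $|I|+(|A|-1)=|J|-1$, the exponent is at most $\lfloor(n-1)/2\rfloor$. There are boundedly many triples, and

$$\sum_ce^{-D_c}\le\sum_{r\ge1}e^{1-r}\,|\{c:D_c\le r\}|.$$

Together with (5), this proves (2). ∎

*Proof of Theorem 2:* For the lower bound, apply Proposition 1 to $\min\{s,h-1\}$ edges in different cliques and a symbol $*$ from a further clique.

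For the upper bound, first collapse each clique containing no edge of $\Gamma$ to a single symbol. A valid mapping for the collapsed problem gives a valid mapping for the original one with the same leakage.

Now apply the preceding proof. There are only $h$ different neighborhoods, so $|A|-1\le h-1$. Every $\delta\in U$ vanishes at the collapsed symbols, so $I$ lies in the other $s$ cliques. By (3), $\hat a$ is constant on the part of $J$ in each clique, with value in $[1/t,1]$. Then (6) leaves at most $Cr^n(\log t)^s$ choices for $(\ell_i)_{i\in I}$. The exponent in (2) can therefore be replaced by $\min\{s,h-1\}$, and the encoder of Theorem 1 applies with $\rho=1$. ∎

## Appendix D: Proof of Proposition 1

We may assume $k\ge1$ and $t\ge k$. Fix a valid $W$. For $\theta\in[0,1]^k$, define a packing $w_\theta$ by

$$w_\theta(*)=1,\qquad w_\theta(x_{i,1})=\theta_i,\qquad w_\theta(x_{i,0})=1-\theta_i,$$

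and zero elsewhere. Write $\lambda_\theta$ for $\lambda_{w_\theta}$. Put $y_{ij}=1$ if $x_{i,1}\in T_j(y)$, and $y_{ij}=0$ otherwise. By validity, $x_{i,0}\in T_j(y)$ implies $y_{ij}=0$. Let $Z_i(y)=t^{-1}\sum_jy_{ij}$.

Let $\mathcal U$ be the set of $u\in\mathbb Z_{\ge0}^k$ with $4^{u_i}\le t/k$ for all $i$. Then $|\mathcal U|\ge(\log_4(t/k))^k$. For $u\in\mathcal U$, put $M_i=4^{u_i}$ and $\mu_i=M_i/t$. Let $a_u$ equal $\mu_i$ on the $i$-th pair, $1-\sum_i\mu_i$ at $*$, and zero elsewhere. Then $a_u$ is coverable, and the pointwise product $a_uw_\theta$ is a distribution. Let $P_{u,\theta}$ be the law of $(X^t,Y)$ when $X^t$ is i.i.d. with this distribution and $Y$ is produced by $W$.

*Step 1: inaccurate outputs are costly.* We claim that for $\delta>0$ and every set of codewords $E\subseteq\{|Z_i-\theta_i|\ge\delta\}$,

$$P_{u,\theta}(E)^2\le2\lambda_\theta(E)\,e^{-M_i\delta^2/4}.\tag{7}$$

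Suppose first that $Z_i\le\theta_i-\delta$ on $E$. Put $s=\delta/2$ and

$$f_j=\frac{a_u+s\mu_i1_{\{x_{i,1}\}}}{1+s\mu_iy_{ij}}.$$

Then $f_j1_{T_j(y)}$ is coverable, because the extra weight $s\mu_i$ is needed only when $y_{ij}=1$. Let $K$ count the occurrences of $x_{i,1}$ in $X^t$. Lemma 1 gives

$$\lambda_\theta(E)\ge\mathbb E\big[1_E(1+s)^Ke^{-sM_iZ_i}\big]\ge e^{-sM_i(\theta_i-\delta)}\,\mathbb E\big[1_E(1+s)^K\big].$$

Also,

$$\mathbb E(1+s)^{-K}=\Big(1-\frac{\mu_i\theta_is}{1+s}\Big)^t\le e^{-sM_i\theta_i+s^2M_i}.$$

By Cauchy–Schwarz,

$$P_{u,\theta}(E)^2\le\mathbb E\big[1_E(1+s)^K\big]\,\mathbb E(1+s)^{-K}\le\lambda_\theta(E)e^{-M_i\delta^2/4}.$$

If $Z_i\ge\theta_i+\delta$ on $E$, the same argument applies with $x_{i,0}$ and $1-y_{ij}$. Splitting a general $E$ into these two parts proves (7).

*Step 2: outputs cannot be much more accurate.* For an integer $h$, let

$$H_{u,\theta}=\{y:\ |Z_i(y)-\theta_i|>2^{-u_i-h}\text{ for all }i\}.$$

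Draw $\theta$ uniformly from $[0,1]^k$, and then draw $(X^t,Y)$ from $P_{u,\theta}$. Given $X^t$, the parameter $\theta_i$ is independent of $Y$ and has density

$$(m+1)\binom mK\theta_i^K(1-\theta_i)^{m-K},$$

where $m$ counts the symbols from the $i$-th pair. On $[1/4,3/4]$ this density is at most $C\sqrt{m+1}$, by the standard bound on binomial probabilities. Moreover, $\mathbb E\sqrt{m+1}\le\sqrt{M_i+1}\le2^{u_i+1}$. Hence

$$\Pr\big(\theta_i\in[\tfrac14,\tfrac34],\ |Z_i-\theta_i|\le2^{-u_i-h}\big)\le C2^{-h}.$$

All $k$ parameters lie in $[1/4,3/4]$ with probability $2^{-k}$. We can therefore fix $h$, depending only on $n$, so that

$$\mathbb E_\theta\,P_{u,\theta}(H_{u,\theta})\ge2^{-k-1}\qquad(u\in\mathcal U).\tag{8}$$

*Step 3: summing over scales.* Fix $\theta$. For $v\in\mathbb Z^k$, define the disjoint sets

$$E_v=\{y:\ 2^{-v_i}<|Z_i(y)-\theta_i|\le2^{1-v_i}\text{ for all }i\}.$$

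Then $H_{u,\theta}$ is the union of the $E_v$ with $u-v\ge-h$ coordinatewise. Put $g(\xi)=\exp(-\frac18\max_i4^{\xi_i})$, and let $G<\infty$ be the sum of $g(\xi)$ over integer vectors $\xi\ge-h$. By (7), $P_{u,\theta}(E_v)\le g(u-v)\sqrt{2\lambda_\theta(E_v)}$. Cauchy–Schwarz gives

$$P_{u,\theta}(H_{u,\theta})^2\le2G\sum_{v:\,u-v\ge-h}g(u-v)\lambda_\theta(E_v).$$

Summing over $u$ and using $\sum_v\lambda_\theta(E_v)\le\Lambda(W)$, we obtain

$$\sum_{u\in\mathcal U}P_{u,\theta}(H_{u,\theta})^2\le2G^2\Lambda(W).$$

Average over $\theta$, and apply Jensen's inequality and (8). This yields $2G^2\Lambda(W)\ge4^{-k-1}(\log_4(t/k))^k$. ∎

## Appendix E: Proof of Proposition 2

*Step 1: the estimate.* For each sequence, fix $z_0\in A$ with $\nu(z_0)\ge1/n$ in (3). Call $(J,A,z_0)$ its *header*, and put $S=N(z_0)\cap J$. Since $1/n\le\hat a\le1$ on $S$,

$$t\hat w(y)/n\le m_y\le t\hat w(y)\qquad(y\in S).\tag{9}$$

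The encoder will send the header. There are boundedly many headers, so we fix one from now on. Partition its sequences into classes $c$ by $(\ell_x,q_x)_{x\in J}$, and let $\bar w_c$ be the fit of one member of $c$.

Let $\mathcal V$ be the set of extreme points of the face $F$. They are extreme packings and satisfy $b(S)=1$. For a distribution $\kappa$ on $\mathcal V$, put $v_\kappa=\sum_b\kappa(b)b$. The set

$$R_c=\{\kappa:\ |v_\kappa(x)-\bar w_c(x)|\le2^{-\ell_x-1}\bar w_c(x)\text{ for all }x\in J\}$$

is nonempty, compact and convex. For each $b\in\mathcal V$ choose a maximizer of $\kappa(b)$ on $R_c$, and let $\kappa_c\in R_c$ be the average of these maximizers. Then

$$\kappa\le|\mathcal V|\,\kappa_c\qquad(\kappa\in R_c).\tag{10}$$

Put $v_c=v_{\kappa_c}$. For every member of $c$, both $|\ln(v_c(x)/\bar w_c(x))|$ and $|\ln(\bar w_c(x)/\hat w(x))|$ are at most $2^{-\ell_x}$. By Lemma 3(b), inequality (5) holds for these classes too. By Lemma 3(a), if $D_c\le r$ with $r\ge1$, then

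$$\Big|\ln\frac{v_c(x)}{w(x)}\Big|\le5r2^{-\ell_x},\qquad\Big|\ln\frac{\bar w_c(x)}{w(x)}\Big|\le5r2^{-\ell_x}\qquad(x\in J).\tag{11}$$

*Step 2: the mapping.* For $x\in J$ and $y\in S$, put $M_c(x,y)=\sum_b\kappa_c(b)b(x)b(y)$. Then

$$\sum_{y\in S}M_c(x,y)=v_c(x),\qquad\sum_{x\in N(z)\cap J}M_c(x,y)\le v_c(y)\quad\text{for all }z.\tag{12}$$

Given $x^t\in c$, the encoder sends the header and independent symbols $y_j\sim M_c(x_j,\cdot)/v_c(x_j)$. It does not send $c$. If two sequences share a codeword, their $j$-th symbols lie in the supports of two members of $\mathcal V$ that are both positive at $y_j$. The hypothesis makes the mapping valid.

Fix $w\in\mathcal B$, $y^t\in S^t$ and a guess $z^t$. By (12),

$$\pi_{c,j}(x)=1_{N(z_j)}(x)\,M_c(x,y_j)/v_c(y_j)$$

has total mass at most one. Give the remaining mass to a dummy symbol. Let $\sigma_c$ be the probability that independent draws from $\pi_{c,1},\dots,\pi_{c,t}$ form a sequence in $c$. By (5), omitting the header from the notation,

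$$\sum_{x^t\in N(z^t)}w^t(x^t)W(y^t|x^t)\le C\sum_ce^{-D_c}\sigma_c\,v_c^t(y^t).$$

It therefore suffices to prove the two bounds

$$\sum_ce^{-D_c/2}\sigma_c\le C\quad\text{for all }y^t,z^t,\tag{13}$$

$$\sum_{y^t\in S^t}\max_ce^{-D_c/2}v_c^t(y^t)\le C.\tag{14}$$

*Step 3: proof of (13).* For an integer $r\ge1$, call $c$ *$r$-active* if $D_c\le r$ and $\sigma_c\ge e^{-r}$. We show that the scales $\ell_x$ of any two $r$-active classes differ by $O(r)$.

Let $K_x$ count the draws equal to $x$, and let $\mu_c(x)=\sum_j\pi_{c,j}(x)$ be its mean. Membership in $c$ requires $4^{\ell_x}\le K_x<4^{\ell_x+1}$. Markov's inequality and $\mathbb Ee^{-K_x}\le e^{-\mu_c(x)/2}$ give

$$\sigma_c\le\mu_c(x)4^{-\ell_x},\qquad\sigma_c\le\exp\big(4^{\ell_x+1}-\mu_c(x)/2\big).$$

For an $r$-active class, it follows that

$$e^{-r}4^{\ell_x}\le\mu_c(x)\le10r\,4^{\ell_x}\qquad(x\in J).\tag{15}$$

Let $c$ and $c'$ be $r$-active, with scales $\ell$ and $\ell'$, and put $h=\max_x|\ell_x-\ell'_x|$. By (11),

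$$|\ln(v_{c'}(x)/\bar w_c(x))|\le10r\min\{1,2^{h-\ell_x}\}.$$

Since $|e^s-1|\le|s|e^{|s|}$, this gives $|v_{c'}(x)-\bar w_c(x)|\le10re^{10r}2^{h-\ell_x}\bar w_c(x)$.

Choose $\bar\kappa$ with $v_{\bar\kappa}=\bar w_c$, and put $\eta=2^{-h}/(20re^{10r})$. Then $(1-\eta)\bar\kappa+\eta\kappa_{c'}\in R_c$. By (10), $\kappa_{c'}\le e^{Cr}2^h\kappa_c$, and so $M_{c'}\le e^{Cr}2^hM_c$. Also $v_{c'}\ge e^{-10r}v_c$ by (11). Consequently,

$$\mu_{c'}(x)\le e^{Cr}2^h\mu_c(x).$$

Combining this with (15) gives $4^{\ell'_x-\ell_x}\le e^{Cr}2^h$. The same holds with $c$ and $c'$ exchanged. Hence $4^h\le e^{Cr}2^h$, and $h\le Cr$.

By Lemma 3(a), each $q_x$ takes $O(r)$ values once $\ell_x$ is given. There are thus at most $Cr^{2n}$ classes that are $r$-active. If $r$ is the least integer for which $c$ is $r$-active, then $e^{-D_c/2}\sigma_c\le e^{-(r-1)/2}$. Classes that are never active contribute zero. Summing over $r$ proves (13).

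*Step 4: proof of (14).* Group the classes by $(\ell_y,q_y)_{y\in S}$. By (9) and Lemma 3(a), the condition $D_c\le r$ leaves $O(r)$ values for each $\ell_y$, and then $O(r)$ values for each $q_y$. So at most $Cr^{2n}$ groups contain a class with $D_c\le r$. It remains to show that, within one group,

$$\sum_{y^t\in S^t}\max_cv_c^t(y^t)\le C.\tag{16}$$

Fix one class of the group, and let $u$ be the restriction of its $v_c$ to $S$. This is a probability distribution. The restriction $u'$ for any other class of the group satisfies $|\ln(u'(y)/u(y))|\le s_y$, where $s_y=3\cdot2^{-\ell_y}$. By (9), $tu(y)s_y^2\le C$.

Let $K_y$ now count the occurrences of $y$ in $y^t$. Since $\sum_yu(y)\ln(u'(y)/u(y))\le0$,

$$\frac{(u')^t(y^t)}{u^t(y^t)}\le\exp\Big(\sum_ys_y|K_y-tu(y)|\Big)\le\sum_{\epsilon\in\{\pm1\}^S}\exp\Big(\sum_y\epsilon_ys_y\big(K_y-tu(y)\big)\Big).$$

The right side does not depend on $u'$. Under $u^t$, each of its terms has expectation at most

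$$\exp\Big(t\sum_yu(y)\psi(\epsilon_ys_y)\Big)\le\exp\Big(e^3\sum_ytu(y)s_y^2\Big)\le C.$$

This proves (16), and summing over the groups gives (14). ∎

## Appendix F: A Nonintegral Pair with $d=2$ and Bounded Leakage

Let $R=\{\alpha,\beta,x_1,x_2,x_3\}$, $R'=\{\gamma,\beta,x_1',x_2',x_3'\}$ and $V=R\cup R'$. Put

$$Q=\{f\in[0,1]^V:\ f(x_i)+f(x_i')\le1,\ i=1,2,3\},\qquad K=\{f\in Q:\ f(R)\le4,\ f(R')\le4\}.$$

On $Q$ we have $f(R)+f(R')\le7$, so the two added constraints are never tight together. The polytope $Q$ is a product of triangles and segments. Along each of its edges, $f(R)$ has integer end values differing by at most one, and so does $f(R')$. The added constraints therefore create no new vertices, and $K$ is a $0/1$ polytope.

Let $\mathcal F$ consist of the supports of the nonzero vertices of $K$. Let $\Theta=\Theta(\mathcal F)$, and let $\alpha\gamma$ be the only edge of $\Gamma$. Then $\mathcal B_0$ is the antiblocker of $K$. By (P3), each of its extreme points is dominated by a unit vector, by some $1_{\{x_i,x_i'\}}$, by $\frac141_R$, or by $\frac141_{R'}$. The last two are themselves extreme, because they are tight on all four-element subsets of their supports. Hence $d=2$.

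Suppose that two extreme packings have intersecting supports, one containing $\alpha$ and the other $\gamma$. They are then dominated by $\frac141_R$ and $\frac141_{R'}$, respectively. No $S\in\mathcal F$ has $|S\cap R|=|S\cap R'|=4$, so they are not tight on a common neighborhood. Proposition 2 gives $\mathcal L^t_\Theta=O(1)$.
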